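# Overlap and Switching in Adversarial MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that takes over a running system inherits the state its predecessor left. With adversarial losses and bandit feedback this acts as a switching cost. The best known regret against $K$ policies that does not depend on the size of the state space is of order $T^{2/3}$. For arbitrary bounded losses, $\sqrt T$ is known only in finite MDPs where every policy mixes and visits every state.

We determine when the switching cost is real. Take any known MDP, on any state space, and $K$ policies that each mix in $\tau$ rounds. If every two of their stationary state distributions overlap by at least $\delta>0$, the regret is $\widetilde O(\sqrt{\tau KT/\delta})$. If two of them are mutually singular, the minimax regret is $\widetilde\Theta(T^{2/3})$. More precisely, the cost is set by how many policies can be identified from a single state, and how reliably. When the policies are constant actions, this gives the minimax regret of every such MDP up to $\sqrt\tau$, logarithms and an additive $2\tau$. The worst-case dependence on $K$, $\tau$, $\delta$ and $T$ is tight. One consequence is $\widetilde O(\sqrt T)$ regret for bandit control of linear Gaussian systems with arbitrary bounded, nonconvex costs. The upper bounds assume that the stationary densities are known.

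## 1 Introduction

A new policy starts where the old one stopped. A pricing rule takes over an inventory, a dispatch rule takes over a queue, and a controller takes over a plant in motion. The losses just after a handover are typical of neither policy. A learner that sees only its own losses must hand over often in order to compare policies, and an adversary can make each handover expensive.

The standard remedy is to hold each policy for a long time, which gives regret of order $T^{2/3}$ (Arora et al., 2012). Dekel et al. (2014) show that some deterministic MDPs force this rate. At the other extreme, Neu et al. (2014) obtain $\sqrt T$ when all stationary policies mix and give every state probability at least $\beta$. Their bound grows with $1/\beta$, which is at least the number of states. To our knowledge it has remained open whether $\sqrt T$ is possible on large state spaces without structure in the losses, and which property of a policy class decides the rate.

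The deciding property is how much one state reveals about the policy that produced it. Suppose the running policy was drawn from a distribution $p$. Forget which one it is, and redraw it from the posterior given the current state. The new policy again has law $p$, and it inherits a state drawn from *its own* stationary distribution, so the handover is free for every loss function.

Such redraws move slowly when the state nearly identifies the policy. Theorem 1 bounds the resulting regret by the spectrum of the redraw chain, and then by the codes of the channel from policy to state. Theorem 2 shows that each such code forces regret, in every MDP. Table 1 compares the guarantees.

**Table 1.** Guarantees on a single trajectory with arbitrary bounded losses.

| | bandit feedback | free of the number of states | other policies need not mix | rate |
|---|:-:|:-:|:-:|:-:|
| Abbasi-Yadkori et al. (2013) | ✗ | ✓ | ✓ | $\sqrt T$ |
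| Neu et al. (2014) | ✓ | ✗ | ✗ | $\sqrt T$ |
| Dai et al. (2022) | ✓ | ✗ | ✓ | $T^{2/3}$ |
| batching (Arora et al., 2012) | ✓ | ✓ | ✓ | $T^{2/3}$ |
| this paper | ✓ | ✓ | ✓ | $\sqrt T$ whenever attainable |

Neu et al. (2014) is the closest earlier work, and we borrow their device of delaying updates until the system has mixed. The loss estimator is that of mediator feedback (Eldowa et al., 2024), and its stability under delay is due to Baghi (2026). Appendix F credits the remaining ingredients.

## 2 Problem formulation

The state space $\mathcal S$ and the action space are standard Borel, and $P$ is a fixed transition kernel. The game lasts $T\ge6$ rounds from a given state $s_1$, with no resets. In round $t$ the learner sees $s_t$ and picks any action $a_t$. It suffers and observes $\ell_t(x_t)$, where $x_t=(s_t,a_t)$, and moves to $s_{t+1}\sim P(\cdot\mid x_t)$. The functions $\ell_t$ are measurable, take values in $[0,1]$, and are fixed before play.

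The learner competes with $K\ge2$ stationary, possibly randomized policies $\pi_1,\dots,\pi_K$:

$$R_T=\mathbb E\sum_{t=1}^T\ell_t(x_t)-\min_{i\le K}\mathbb E^{\pi_i}\sum_{t=1}^T\ell_t(x_t).$$

Each policy is evaluated on its own trajectory from $s_1$. We write $R_T^*$ for the minimax regret, over learners and loss sequences, when $P$ and the policies are known.

**Mixing.** Policy $i$ has state kernel $P_i$, a stationary state law $\mu_i$, and a corresponding state-action law $\rho_i$. We assume that for some integer $\tau\ge1$,

$$\int\|P_i^h(s,\cdot)-\mu_i\|_{\rm TV}\,\nu(ds)\le2^{-\lfloor h/\tau\rfloor}\tag{1}$$

for all $i$ and all $h\ge0$, whenever $\nu$ is one of $\mu_1,\dots,\mu_K$ or the point mass at $s_1$. Nothing is assumed about other policies, including mixtures of the given ones. By (1), the total loss of $\pi_i$ is within $2\tau$ of $\sum_t\int\ell_t\,d\rho_i$.

**Notation.** We also write $\mu_i$ for the density with respect to $\sum_j\mu_j$, choosing versions that sum to one everywhere, and likewise for $\rho_i$. For a nonnegative vector $p$, put $\mu_p=\sum_ip(i)\mu_i$ and $\rho_p=\sum_ip(i)\rho_i$. Let $\iota=\log(KT)$. Tildes hide powers of $\iota$, and $C$ denotes universal constants.

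**Overlap and codes.** The *overlap* is $\delta=\min_{i,j}\int\min\{\mu_i,\mu_j\}$. An *$(m,\varepsilon)$-code* is a set $\mathcal J$ of $m\ge2$ policies, together with a measurable decoder $\phi:\mathcal S\to\mathcal J$, such that $\mu_j(\phi\ne j)\le\varepsilon$ for every $j\in\mathcal J$. Define

$$\Phi(y)=\sup\ \min\Big\{y,\ \sqrt{my/\varepsilon},\ m^{1/3}y^{2/3}\Big\},$$

where the supremum is over all codes with $\varepsilon\le1/8$. We read $1/0$ as $\infty$, and set $\Phi=0$ if there is no such code.

## 3 Switching through the state

The algorithm, Redraw-EXP3, works in blocks of $\widetilde O(\tau)$ rounds and keeps exponential weights $p$ over the policies. At the end of a block it redraws the policy from the posterior $p(i)\mu_i(s)/\mu_p(s)$. It makes a forced switch with probability $\gamma$, and also when one is needed to follow a change in $p$. Appendix A gives the details.

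Two quantities govern its regret. The first is the cost of estimating losses,

$$V=\sup_p\sum_ip(i)\int\frac{\rho_i^2}{\rho_p}\ \in[1,K].$$

Here and below, $p$ ranges over distributions of full support. The number $V-1$ is the $\chi^2$-capacity of Eldowa et al. (2024).

The second is the cost of moving. Running a policy to stationarity and then redrawing gives the transition matrix

$$Q_p(i,j)=\int\mu_i\,\frac{p(j)\mu_j}{\mu_p}.$$

Its eigenvalues satisfy $1=\lambda_1(p)\ge\dots\ge\lambda_K(p)\ge0$. Put

$$\kappa_\gamma=\sup_p\sum_{r=2}^K\frac{(1-\gamma)\lambda_r(p)}{1-(1-\gamma)\lambda_r(p)}.$$

**Theorem 1.** *Assume (1). For every $\gamma\in[0,1]$, Redraw-EXP3 satisfies*

$$R_T\le2\gamma T+C\sqrt{\iota^3\,\tau\,(V+\kappa_\gamma)\,T}.\tag{2}$$

*With $\gamma=\tau\Phi(T/\tau)/T$, this gives*

$$R_T\le C\iota^2\Big(\sqrt{\tau VT}+\tau\,\Phi(T/\tau)\Big).\tag{3}$$

Neither bound involves the number of states. The algorithm uses $\tau$ and the stationary densities, and needs nothing else about $P$.

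The main difficulty is that estimates from different blocks are correlated for as long as the redraw chain remembers its policy. We write each correlation as the trace of a product of transition matrices. An eigenvalue close to one is then charged for its own relaxation time only, and that time does not multiply $V$. A packing argument turns the slow eigenvectors into a code, which gives (3).

**The cost of being identifiable.** The code term is unavoidable. The next bound holds for each individual MDP, and for learners that may take actions outside the policy class.

**Theorem 2.** *Assume (1). Let $\sigma\ge1$ satisfy $P(\{s\}\mid s,a)\ge1-1/\sigma$ for all $(s,a)$; the value $\sigma=1$ is always allowed. Then*

$$R_T^*\ge\frac{\sigma\,\Phi(T/\sigma)}{C\log^{3/2}T}-2\tau.$$

**Corollary 3.** *Assume (1).*

*(a) If $\delta>0$, then $R_T^*=\widetilde O(\sqrt{\tau VT/\delta})$. If $\delta=0$, then for the fixed MDP and policies, $R_T^*=\widetilde\Theta(T^{2/3})$ as $T\to\infty$.*

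*(b) Suppose there are $K\le T$ actions and $\pi_i$ always plays action $i$. Then*

$$\widetilde\Omega\big(\sqrt{KT}+\Phi(T)\big)-2\tau\ \le\ R_T^*\ \le\ \sqrt\tau\cdot\widetilde O\big(\sqrt{KT}+\Phi(T)\big).$$

*(c) Let $\delta_0\le1/8$. Among instances with $K$ policies, mixing parameter $\tau$ and overlap at least $\delta_0$, the largest minimax regret is, up to logarithms and an additive $2\tau$,*

$$\min\Big\{T,\ \sqrt{\tau KT/\delta_0},\ (\tau K)^{1/3}T^{2/3}\Big\}.$$

## 4 Examples

**One bottleneck or many.** Let action $i$ draw the next state from $\mu_i$, so that $\tau=1$, and compete with constant actions. Corollary 3(b) is then tight for every family $(\mu_i)$. Table 2 lists four families. The middle two have the same overlap but different regret, because they admit codes of different sizes.

**Table 2.** Minimax regret up to logarithms, for $K\le T$ and $\delta\le1/8$.

| stationary laws | regret |
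|---|---|
| all equal | $\sqrt{KT}$ |
| two groups, equal within a group, overlap $\delta$ across | $\sqrt{KT}+\min\{\sqrt{T/\delta},\,T^{2/3}\}$ |
| a private state each, and one shared state of mass $\delta$ | $\min\{\sqrt{KT/\delta},\,K^{1/3}T^{2/3}\}$ |
| disjoint supports | $K^{1/3}T^{2/3}$ |

**Control with nonconvex costs.** Consider a known system $s_{t+1}=\mathsf As_t+\mathsf Ba_t+\omega_t$, with independent $\omega_t\sim\mathcal N(0,\Sigma)$ and $\Sigma\succ0$. A controller plays $a_t=\Theta s_t+\zeta_t$, with independent $\zeta_t\sim\mathcal N(0,\Sigma')$. The gain $\Theta$ is *stabilizing* if $\mathsf A+\mathsf B\Theta$ has spectral radius below one.

**Corollary 4.** *For arbitrary measurable costs in $[0,1]$ and bandit feedback, regret $\widetilde O(\sqrt T)$ is attainable against any finite set of stabilizing gains, even when $\Sigma'=0$. If $\Sigma'\succ0$, it is attainable against any compact set of stabilizing gains.*

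The hidden constant depends on the system and the set, and may be exponential in the dimension. The $\sqrt T$ bound of Cassel and Koren (2020) requires strongly convex, smooth costs. For general costs, Li et al. (2023) obtain $T^{2/3}$ against a finite pool, in a model with adversarial disturbances. Under Gaussian disturbances, the noise creates enough overlap to remove the switching cost.

## 5 Discussion

A change of policy is free whenever the current state could plausibly have come from the new policy. Pairwise overlap makes such states recur and gives $\sqrt T$ regret. One mutually singular pair forces $T^{2/3}$.

Three questions remain open. For an individual MDP our bounds differ by up to $\sqrt\tau$, although the worst case is tight. For policies other than constant actions, we do not show that the term involving $V$ is necessary on every instance. Finally, we do not treat learning the stationary densities during play.

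## Appendix A. The redraw algorithm

Fix $\gamma$ with $\kappa:=\kappa_\gamma<\infty$. Any upper bounds on $\kappa_\gamma$ and $V$ may be used in their place. Set

$$N=\tau\lceil\log_2(KT^2)\rceil,\quad n=\lceil T/N\rceil,\quad L=2+\lceil(1+\kappa)\log(KT^2)\rceil,\quad d=2L,$$

$$U=30(V+d+\kappa\log L),\qquad\eta=\sqrt{\log K/(nU)}.$$

There are $n$ blocks of $N$ rounds, the last padded with zero losses. Let $Y_{k-1}$ be the state at the start of block $k$. For $k=1,\dots,n$:

1. *Weigh.* Set $w_k(i)\propto\exp\big(-\eta\sum_{u\le k-d-1}\hat c_u(i)\big)$ and $p_k=(1-\frac1T)w_k+\frac1{KT}\mathbf 1$. If $k=1$, draw $I_1\sim p_1$ and go to step 4.
2. *Redraw.* Draw $J=j$ with probability $p_{k-1}(j)\mu_j(Y_{k-1})/\mu_{p_{k-1}}(Y_{k-1})$.
3. *Correct.* With probability $\gamma$, draw $I_k\sim p_k$. Otherwise *accept* $I_k=J$ with probability $\min\{1,p_k(J)/p_{k-1}(J)\}$, and on rejection draw $I_k$ in proportion to $(p_k-p_{k-1})_+$.
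4. *Play.* Follow $\pi_{I_k}$ for the whole block.
5. *Estimate.* Let $\xi_k=1$ if $k>d$ and $J$ was accepted, and let $\xi_k=0$ otherwise. Set

$$\hat c_k(i)=\frac{\xi_k}N\sum_{t\in\text{block }k}\ell_t(x_t)\frac{\rho_i(x_t)}{\rho_{p_k}(x_t)}.$$

Each round takes $O(K)$ density evaluations and arithmetic operations. If $X_k$ is the learner's average loss in block $k$, then on every path

$$\langle p_k,\hat c_k\rangle=\xi_kX_k\le1.\tag{4}$$

**A worked example.** Action $i\in\{1,2\}$ leads to state $i$ with probability $0.8$, and to state $0$ otherwise. The adversary penalizes action 1 in state 2 and action 2 in state 1. Once running, neither constant policy pays this penalty.

Under $p=(\frac12,\frac12)$, an independent draw pays the penalty with probability $0.4$ at each handover. The posterior redraw changes action only in state $0$, so it never pays. Here $Q_p=0.8\,\mathrm{Id}+0.2\,\mathbf 1p^\top$, so $\kappa_0=4$.

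**Remark (the spectrum).** With $D=\operatorname{diag}(p)$, the matrix $G_p=D^{1/2}Q_pD^{-1/2}$ has entries $\sqrt{p(i)p(j)}\int\mu_i\mu_j/\mu_p$. It is a Gram matrix and is similar to a stochastic matrix. Its eigenvalues therefore lie in $[0,1]$, and $G_p\sqrt p=\sqrt p$.

Under $\rho_p$, the ratio $\mu_i/\mu_p$ is the conditional mean of $\rho_i/\rho_p$ given the state. Jensen's inequality gives

$$\sum_r\lambda_r(p)=\sum_ip(i)\int\frac{\mu_i^2}{\mu_p}\le V.\tag{5}$$

## Appendix B. Proofs: the spectral bound

**Proof idea.** The weights are fixed $d$ blocks ahead. Given the distant past, the policy index is therefore a Markov chain with fixed kernels, and it forgets its starting point. This makes each accepted block nearly stationary. What remains is the price of delayed updates with correlated estimates, which Lemma 4 bounds.

Products and inequalities of vectors are coordinatewise. We define $w_k$ and $p_k$ for $k>n$ by the same formulas, taking $\hat c_u=0$ outside $1\le u\le n$.

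The first lemma is the drift lemma of Baghi (2026), with constants adjusted for the uniform part of $p_k$. It holds on every path, so correlation between blocks does not affect it.

**Lemma 1.** *If $\eta\le1/(2e(d+1))$, then $w_{k'}\le ew_k$ and $p_{k'}\le ep_k$ whenever $0\le k'-k\le d$. Moreover $\|p_{k+1}-p_k\|_{\rm TV}\le2e\eta$.*

*Proof.* We show $w_{k+1}\le(1+1/d)w_k$ by induction. For $k\le d$ the two vectors are equal. For $k>d$, the previous $d$ steps give $w_k\le ew_{k-d}\le2ep_{k-d}$. By (4), $\langle w_k,\hat c_{k-d}\rangle\le2e$.

The normalizer in $w_{k+1}\propto w_ke^{-\eta\hat c_{k-d}}$ is thus at least $1-2e\eta\ge d/(d+1)$, which completes the induction. The normalizer is also at most one, so $w_k-w_{k+1}\le\eta w_k\hat c_{k-d}$. Summing over coordinates gives $\|w_{k+1}-w_k\|_{\rm TV}\le2e\eta$. Both conclusions pass from $w$ to $p$. ∎

Lemmas 3 and 4 assume the same condition on $\eta$.

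**Exact mixing.** Modify the process as follows. After running block $k$, replace its final state by a state $Y_k\sim\mu_{I_k}$, using a maximal coupling with $P_{I_k}^N(Y_{k-1},\cdot)$.

In the modified process, $Y_{k-1}$ is either $s_1$ or distributed as a mixture of the $\mu_j$. Summing (1) over the possible values of $I_k$ shows that each replacement changes the state with probability at most $K2^{-N/\tau}\le T^{-2}$. The two processes therefore agree with probability at least $1-1/T$, and their expected total losses differ by at most one. From now on we analyze the modified process.

Let $\mathcal F_r$ be the history through $Y_r$. Given $\mathcal F_r$, the vectors $p_1,\dots,p_{r+d+1}$ are fixed. For $r<j\le r+d$, condition further on everything up to the choice of $I_j$. The joint law of $Y_j$ and blocks $j+1,\dots,r+d+1$ then depends only on $I_j$. We refer to this as the Markov property.

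Write $D_j=\operatorname{diag}(p_j)$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_h$ is the Schatten $h$-norm. If a nonnegative matrix $A$ has row sums at most one and $p_j^\top A\le p_l^\top$, then

$$\|D_j^{1/2}AD_l^{-1/2}\|\le1.\tag{6}$$

Indeed $(Af)^2\le A(f^2)$ by Cauchy–Schwarz, so $\langle p_j,(Af)^2\rangle\le\langle p_l,f^2\rangle$ for every $f$.

**Lemma 2 (the index chain).** *Condition on $\mathcal F_r$. Let $r<j<j+h\le r+d+1$, and let $M$ be the transition matrix from $I_j$ to $I_{j+h}$. Then $p_j^\top M=p_{j+h}^\top$ and*

$$\|D_j^{1/2}MD_{j+h}^{-1/2}\|_1\le1+\kappa/h.$$

*If $h\ge L-2$, every row of $M$ is within a factor $1\pm1/T$ of $p_{j+h}$.*

*Proof.* Let $\Gamma_l$ be the kernel of the accept-or-reject rule in step 3 of block $l+1$, so that $p_l^\top\Gamma_l=p_{l+1}^\top$. The transition matrix from $I_l$ to $I_{l+1}$ is

$$M_l=Q_{p_l}\big((1-\gamma)\Gamma_l+\gamma\mathbf 1p_{l+1}^\top\big).$$

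It maps $p_l$ to $p_{l+1}$, which gives the first claim.

Put $b_l=\sqrt{p_l}$ and $\widetilde\Gamma_l=D_l^{1/2}\Gamma_lD_{l+1}^{-1/2}$. Then $b_l^\top\widetilde\Gamma_l=b_{l+1}^\top$ and $\widetilde\Gamma_lb_{l+1}=b_l$. Hence

$$D_l^{1/2}M_lD_{l+1}^{-1/2}=b_lb_{l+1}^\top+Z_l,\qquad Z_l=(1-\gamma)(G_{p_l}-b_lb_l^\top)\widetilde\Gamma_l.$$

Since $b_l^\top Z_l=0$ and $Z_lb_{l+1}=0$, the cross terms vanish on multiplying:

$$D_j^{1/2}MD_{j+h}^{-1/2}=b_jb_{j+h}^\top+Z,\qquad Z=Z_j\cdots Z_{j+h-1}.$$

By (6), $\|\widetilde\Gamma_l\|\le1$. Also $hy^h\le y/(1-y)$ for $y\in[0,1)$. Therefore

$$\|Z_l\|_h^h\le\sum_{i\ge2}\big((1-\gamma)\lambda_i(p_l)\big)^h\le\kappa/h.$$

Hölder's inequality for Schatten norms gives $\|Z\|_1\le\kappa/h$, which proves the second claim.

Finally, $\|Z_l\|\le\kappa/(1+\kappa)\le e^{-1/(1+\kappa)}$. Every coordinate of every $p_l$ is at least $1/(KT)$. So for $h\ge L-2$,

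$$\Big|\frac{M(i,i')}{p_{j+h}(i')}-1\Big|=\frac{|Z(i,i')|}{\sqrt{p_j(i)p_{j+h}(i')}}\le KT\,e^{-h/(1+\kappa)}\le\frac1T.\qquad∎$$

Let $c_k(i)=\frac1N\sum_{t\in\text{block }k}\int\ell_t\,d\rho_i$.

**Lemma 3 (one block).** *Let $k>d$ and $k-d-1\le r\le k-L$. Then*

- *$\mathbb E[\hat c_k(i)\mid\mathcal F_r]\le c_k(i)+1/T$ for every $i$;*
- *$\mathbb E[\langle p_k,\hat c_k^2\rangle\mid\mathcal F_r]\le2V$;*
- *$\Pr(\xi_k=0\mid\mathcal F_r)\le\gamma+2e\eta+1/T$.*

*Proof.* Suppose first that $I_{k-1}\sim p_{k-1}$ exactly. Then $(J,Y_{k-1})$ has law $p_{k-1}(j)\mu_j(dy)$. Restricted to acceptance, $(I_k,Y_{k-1})$ has measure $q(j)\mu_j(dy)$, where

$$q=(1-\gamma)\min\{p_{k-1},p_k\}\le p_k.$$

Each $\mu_j$ is stationary for $\pi_j$. So for every round $t$ of the block,

$$\Pr(\xi_k=1,\ x_t\in\cdot)=\rho_q\le\rho_{p_k}.\tag{7}$$

This gives $\mathbb E\,\hat c_k(i)\le c_k(i)$. Jensen's inequality over the rounds of the block gives $\mathbb E\langle p_k,\hat c_k^2\rangle\le V$. By Lemma 1, the total mass of $q$ is at least $1-\gamma-2e\eta$.

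In general, apply Lemma 2 from $I_{r+1}$ to $I_{k-1}$. The conditional law of $I_{k-1}$ is within a factor $1\pm1/T$ of $p_{k-1}$. By the Markov property, the mean of any nonnegative function of block $k$ changes by at most that factor. ∎

**Lemma 4 (two blocks).** *For $k>d$,*

$$\sum_{u=k-d}^{k-1}\mathbb E\langle p_k,\hat c_u\hat c_k\rangle\le8V+6d+4\kappa(1+\log L).$$

*Proof.* Terms with $u\le d$ vanish. We split the others by the gap $k-u$.

*Gap at most 2.* Cauchy–Schwarz, the bound $p_k\le ep_u$ and Lemma 3 bound each term by $2\sqrt e\,V\le4V$.

*Gap at least $L$.* Condition on $\mathcal F_u$. Lemma 3 gives $\mathbb E[\hat c_k(i)\mid\mathcal F_u]\le2$. Lemma 1 and (4) give $\langle p_k,\hat c_u\rangle\le e$. Each term is therefore at most $6$.

*Gap between 3 and $L-1$.* Condition on $\mathcal F_{k-d-1}$. Since $d=2L$, Lemma 2 shows that the law of $I_{u-1}$ is at most $2p_{u-1}$. The integrand is nonnegative, so at the price of a factor 2 we may take $I_{u-1}\sim p_{u-1}$ exactly. Write $\mathbb E^\circ$ for this law. Under it, $I_j\sim p_j$ for $u-1\le j\le k$. Define

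$$A(i,j)=\mathbb E^\circ\big[\hat c_u(i)\mathbf 1\{I_{u+1}=j\}\big],\qquad B(j,i)=p_k(i)\,\mathbb E^\circ\big[\hat c_k(i)\mid I_{k-1}=j\big].$$

Let $M$ be the transition matrix from $I_{u+1}$ to $I_{k-1}$. It spans $h=k-u-2\ge1$ steps. The Markov property gives

$$\mathbb E^\circ\langle p_k,\hat c_u\hat c_k\rangle=\operatorname{tr}(AMB).$$

The row sums of $A$ are at most one by (7), and $p_u^\top A\le p_{u+1}^\top$ by (4). The row sums of $B$ are at most one by (4), and $p_{k-1}^\top B\le p_k^\top$ by (7). Hence, by (6), both

$$\widetilde A=D_u^{1/2}AD_{u+1}^{-1/2}\qquad\text{and}\qquad\widetilde B=D_{k-1}^{1/2}BD_k^{-1/2}$$

have norm at most one. Lemma 1 gives $\|D_k^{1/2}D_u^{-1/2}\|\le\sqrt e$. By cyclicity of the trace and Lemma 2,

$$\operatorname{tr}(AMB)=\operatorname{tr}\Big(D_{u+1}^{1/2}MD_{k-1}^{-1/2}\cdot\widetilde B\,D_k^{1/2}D_u^{-1/2}\widetilde A\Big)\le\sqrt e\,(1+\kappa/h).$$

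The original term is thus at most $4(1+\kappa/h)$. Summing over the three ranges proves the lemma. ∎

**Proof of (2).** We may assume $\kappa\le T$, since otherwise the bound exceeds $T$. Then

$$NU\log K\le C\iota^3\tau(V+\kappa).$$

If $U\log K>n$, then $R_T\le T\le\sqrt{TNU\log K}$ and we are done. So assume $U\log K\le n$. Then $nN\le2T$ and $\eta\le1/U\le1/(2e(d+1))$.

The vectors $w_{k+d}$ are the undelayed exponential weights for the nonnegative losses $\hat c_k$. The usual potential bound gives, for every $i$,

$$\sum_k\langle w_{k+d},\hat c_k\rangle-\sum_k\hat c_k(i)\le\frac{\log K}\eta+\frac\eta2\sum_k\langle w_{k+d},\hat c_k^2\rangle.$$

Since $w_{k+d}\le2ep_k$, Lemma 3 bounds the mean of the last term by $2e\eta nV$.

Next, $w_{k+d}\ge w_k\big(1-\eta\sum_{u=k-d}^{k-1}\hat c_u\big)$ and $w_k\le2p_k$. Together with (4), this yields

$$X_k\le(1-\xi_k)+\langle w_{k+d},\hat c_k\rangle+2\eta\sum_{u=k-d}^{k-1}\langle p_k,\hat c_u\hat c_k\rangle+\frac1{KT}\sum_j\hat c_k(j).$$

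The first $d$ blocks contribute at most $d$. For the others, take expectations and apply Lemmas 3 and 4. The result is

$$\sum_k\big(\mathbb EX_k-c_k(i)\big)\le\frac{\log K}\eta+\eta nU+d+\gamma n+\frac{4n}T.$$

Multiply by $N$. Add $2\tau$ for the comparator's initial transient, and $1$ for the modification of the process. Since $d\le\sqrt{nU\log K}$, we obtain

$$R_T\le2\gamma T+C\sqrt{TNU\log K}.\qquad∎$$

## Appendix C. Proofs: from eigenvalues to codes

**Proof idea.** Embed the policies by their slowest eigenvectors. A single state predicts this embedding well. The embedding is isotropic, so it points in many well-separated directions, and these directions serve as codewords.

**Lemma 5.** *If $r\ge2$ and $\lambda_r(p)\ge1-\varepsilon$, there is an $(m,256\varepsilon)$-code with $m>r/2$.*

*Proof.* Let $f_1\equiv1,f_2,\dots,f_r$ be the top eigenfunctions of $Q_p$, orthonormal in $L^2(p)$. Put $f(i)=(f_1(i),\dots,f_r(i))$, which is never zero.

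Draw $I\sim p$ and $Y\sim\mu_I$, and let $\bar f(s)=\mathbb E[f(I)\mid Y=s]$. Since $\mathbb E\bar f_j(Y)^2=\langle f_j,Q_pf_j\rangle_{L^2(p)}=\lambda_j$, we have

$$\mathbb E\|f(I)-\bar f(Y)\|^2=\sum_{j\le r}(1-\lambda_j)\le r\varepsilon.$$

Give index $i$ the mass $p(i)\|f(i)\|^2$, so that the total mass is $r$. Call $i$ *good* if

$$\int\|f(i)-\bar f\|^2\,d\mu_i\le4\varepsilon\|f(i)\|^2.$$

The good indices have mass at least $3r/4$.

Let $z_i=f(i)/\|f(i)\|$. Orthonormality gives $\sum_ip(i)\langle f(i),z\rangle^2=1$ for every unit vector $z$. If $\|z_i-z\|<1/2$, then $\langle z_i,z\rangle>7/8$. So the indices with $\|z_i-z\|<1/2$ have mass at most $64/49$.

Take a maximal set $\mathcal J$ of good indices whose directions are pairwise at least $1/2$ apart. Every good direction is at distance less than $1/2$ from one of these. Hence

$$|\mathcal J|\ge\frac{3r}4\cdot\frac{49}{64}>\frac r2\ge1.$$

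Decode $s$ to the $j\in\mathcal J$ whose $z_j$ is nearest to $\bar f(s)/\|\bar f(s)\|$, using a fixed rule for ties and for $\bar f(s)=0$. If $\|\bar f(s)-f(j)\|<\|f(j)\|/8$, the normalized vectors differ by less than $1/4$, and the decoder returns $j$. By Markov's inequality, its error under $\mu_j$ is at most $64\cdot4\varepsilon$. ∎

**Proof of (3).** Put $y=T/\tau$, $\Phi=\Phi(y)$ and $\gamma=\Phi/y$. If $\Phi=y$ the bound is trivial, so assume $\Phi<y$.

Fix $p$ and let $\varepsilon_r=1-\lambda_r(p)$. The $r$th term in the definition of $\kappa_\gamma$ is at most $\lambda_r/\max\{\gamma,\varepsilon_r\}$. By (5), the terms with $\varepsilon_r>1/2048$ sum to at most $2048V$.

For any other $r\ge2$, Lemma 5 gives a code of error at most $1/8$. Therefore

$$\Phi\ge\min\Big\{\sqrt{\frac{ry}{512\,\varepsilon_r}},\ (r/2)^{1/3}y^{2/3}\Big\}.$$

If the first entry is the smaller, then $1/\varepsilon_r\le512\Phi^2/(ry)$. Otherwise $1/\gamma\le2\Phi^2/(ry)$. Summing over $r$ gives

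$$\kappa_\gamma\le2048V+512\,(\Phi^2/y)\log K.$$

Substituting this into (2) proves (3). ∎

## Appendix D. Proofs: the lower bound

We use the multi-scale random walk of Dekel et al. (2014). The statement below combines their Lemmas 1 and 2 and their Corollary 1, at noise level $1/(9\log_2T)$. Those results do not depend on their particular choice of the gap $\Delta$.

**Lemma 6 (Dekel et al., 2014).** *For $T\ge6$ there is a random sequence $W_1,\dots,W_T$ with $\Pr(\max_t|W_t|>1/3)\le1/T$ and the following property. For $j\in\{0,\dots,m\}$, give arm $i\in\{1,\dots,m\}$ the loss*

$$g_t^j(i)=\operatorname{clip}_{[0,1]}\big(\tfrac12+W_t-\Delta\mathbf 1\{i=j\}\big).$$

*Consider a deterministic bandit player that switches at most $b$ times, counting the first round as a switch. Let $\mathbb Q_j$ be the law of its observations under $g^j$. Then*

$$\frac1m\sum_{j=1}^m\|\mathbb Q_j-\mathbb Q_0\|_{\rm TV}\le9\Delta(\log_2T)^{3/2}\sqrt{b/m}.$$

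**Proof idea.** Treat the decoded state as an arm, and charge each action for its probability of changing that arm. The compared policies pay this charge too, because of decoding errors. We make it small enough for them and large enough to limit the learner's switches.

**Proof of Theorem 2.** Fix an $(m,\varepsilon)$-code with $\varepsilon\le1/8$, and label its policies $1,\dots,m$. Set

$$\theta=\min\Big\{1,\sqrt{\frac{\sigma m}{\varepsilon T}},\Big(\frac{\sigma m}T\Big)^{1/3}\Big\},\quad\Delta=\frac\theta{576(\log_2T)^{3/2}},\quad b=\frac{64m}{\theta^2},\quad\alpha=\frac{2\Delta T}b.$$

These choices give $b\ge2$, $\alpha\le\sigma$ and $\alpha\varepsilon\le\sigma\Delta/32$. They also make the bound in Lemma 6 equal to $1/8$.

Draw $j^\star$ uniformly from $\{1,\dots,m\}$ and define

$$\ell_t(s,a)=\tfrac12g_t^{j^\star}(\phi(s))+\tfrac\alpha2\,P\big(\{s':\phi(s')\ne\phi(s)\}\mid s,a\big).$$

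The probability is at most $1/\sigma$, so $\ell_t\in[0,1]$. The whole sequence is drawn before play. Let

$$H=\mathbb E\sum_t\operatorname{clip}_{[0,1]}(\tfrac12+W_t).$$

*The learner.* Let $S$ count the rounds $t\le T$ with $\phi(s_{t+1})\ne\phi(s_t)$. Let $T^\star$ count those with $\phi(s_t)=j^\star$. Twice the learner's expected loss is at least

$$H-\Delta\,\mathbb ET^\star+\alpha\,\mathbb ES.$$

The learner and the dynamics together form a randomized bandit player. It pulls arm $\phi(s_t)$, computes $\ell_t(x_t)$ from the observed loss, and simulates the transition. Consider the version that stops switching once it has made $\lfloor b\rfloor$ switches. Apply Lemma 6 to this version, conditionally on its internal randomness. It pulls $j^\star$ at most $T/m+T/8\le5T/8$ times in expectation.

The two versions agree unless $S+1>b$, an event of probability at most $2\mathbb ES/b$. Hence

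$$\mathbb ET^\star\le5T/8+2T\,\mathbb ES/b.$$

By the choice of $\alpha$, the terms in $\mathbb ES$ cancel. Twice the learner's expected loss is thus at least $H-5\Delta T/8$.

*The comparator.* Run $\pi_{j^\star}$ from stationarity. In each round, a change of decoded arm that starts outside $j^\star$ has probability at most $\varepsilon/\sigma$. By stationarity, the probability of leaving $j^\star$ equals that of entering it, which is also at most $\varepsilon/\sigma$.

When $\max_t|W_t|\le1/3$ there is no clipping. So twice this policy's expected loss is at most

$$H-\Delta T(1-\varepsilon)\Big(1-\frac1T\Big)+\frac{2\alpha\varepsilon T}\sigma\ \le\ H-\Big(\frac{35}{48}-\frac1{16}\Big)\Delta T\ =\ H-\frac23\Delta T.$$

Starting from $s_1$ adds at most $2\tau$ to its loss.

The regret averaged over the random losses is therefore at least $\Delta T/48-2\tau$, so some fixed sequence attains this value. Taking the supremum of $\theta T$ over codes gives $\sigma\Phi(T/\sigma)$. ∎

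## Appendix E. Proofs: the corollaries

**Proof of Corollary 3.** Any two rows of $Q_p$ are within $1-\delta$ in total variation, since they are images of $\mu_i$ and $\mu_j$ under the same kernel. So $Q_p$ multiplies the oscillation of a function by at most $1-\delta$, and $\lambda_2\le1-\delta$. By (5),

$$V+\kappa_\gamma\le2V/\max\{\gamma,\delta\}.$$

Take $\gamma=0$ or $\gamma=\min\{1,(\tau V/T)^{1/3}\}$ in (2). This gives

$$R_T^*=\widetilde O\Big(\min\big\{T,\ \sqrt{\tau VT/\delta},\ (\tau V)^{1/3}T^{2/3}\big\}\Big).\tag{8}$$

(a) Both upper bounds follow from (8). If $\delta=0$, two stationary laws are mutually singular and form a $(2,0)$-code. Theorem 2 then gives the lower bound.

(b) For the upper bound, use (3) with $V\le K$ and $\tau\Phi(T/\tau)\le\sqrt\tau\,\Phi(T)$. Losses that depend only on the action give the $K$-armed bandit problem, whose minimax regret is $\Omega(\sqrt{KT})$ for $K\le T$ (Auer et al., 2002). Average this lower bound with that of Theorem 2 at $\sigma=1$.

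(c) The upper bound is (8). For the lower bound, take states $0,\dots,K$ and $K$ constant actions. Let $\mu_i$ put mass $1-\delta_0$ on state $i$ and mass $\delta_0$ on state $0$. Action $i$ resamples the state from $\mu_i$ with probability $1/\tau$, and otherwise leaves it unchanged. Then (1) holds, the overlap is $\delta_0$, and there is a $(K,\delta_0)$-code. Apply Theorem 2 with $\sigma=\tau$. ∎

**Proof of Corollary 4.** On a compact set of stabilizing gains, $\|(\mathsf A+\mathsf B\Theta)^h\|$ decays geometrically in $h$, uniformly in $\Theta$. The laws $\mu_\Theta$ are therefore centred Gaussians whose covariances lie between $\Sigma$ and a fixed multiple of the identity. Their densities are uniformly bounded below on the unit ball, so their overlap is bounded away from zero.

For $h\ge1$, the $h$-step laws from $s$ and $s'$ are Gaussians with a common covariance at least $\Sigma$. By Pinsker's inequality, their total variation distance is at most

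$$\tfrac12\|\Sigma^{-1/2}(\mathsf A+\mathsf B\Theta)^h(s-s')\|.$$

Averaging over $s\sim\nu$ and $s'\sim\mu_\Theta$ proves (1), with one $\tau$ for the whole set. The finite case now follows from Corollary 3(a).

Now suppose $\Sigma'\succ0$. The covariances of the $\rho_\Theta$ are then also uniformly bounded above and below. With Lebesgue densities, every finite subset of the gains has

$$V\le\int\sup_\Theta\rho_\Theta<\infty.$$

The covariances are smooth in $\Theta$, so $\Theta\mapsto\rho_\Theta$ is Lipschitz in total variation on the compact set. Run the algorithm on a $1/T$-net of the set. Then $\log K=O(\log T)$, and passing from the net to the whole set costs $O(1)$ in total. ∎

## Appendix F. Relation to other work

**Neighbouring settings.** Even-Dar et al. (2009) introduced online MDPs with full information. Recent work obtains the optimal dependence on the number of states in episodic tabular MDPs (Kulkarni et al., 2026; Li and Tsuchiya, 2026; Zhang, 2026). There, resets make a change of policy free.

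Koren et al. (2017) characterize bandits with a prescribed movement metric through its covering numbers. Here no metric is given, and the adversary builds the movement cost from the dynamics. Glynn et al. (2020) study switching between two Markov chains, including at a common state, in order to estimate a fixed treatment effect.

**Borrowed tools.** The posterior redraw is the Gibbs form of the index update in simulated tempering (Marinari and Parisi, 1992). The link between such chains and maximal correlation is due to Liu et al. (1994). The correction in step 3 is a lazy coupling in the style of Geulen et al. (2010).

Lemma 1 and the delayed exponential-weights decomposition follow Baghi (2026), who extends the action-level arguments of Cesa-Bianchi et al. (2019) and Thune et al. (2019). The isotropy bound in Lemma 5 is the spreading argument of Lee et al. (2014).

Our contributions are the use of redraws to remove the switching cost, the correlation bound of Lemma 4, and the matching bounds in terms of codes.
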